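\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Pon}{P_{\mathrm{on}}}
\newcommand{\Poff}{P_{\mathrm{off}}}

\begin{document}

\title{On the Success Probability of Random Linear Network Coding
as a Function of the Field Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that random linear network coding at rate $h$ succeeds with high
probability over $\F_q$ on an acyclic multicast network. We study what this
implies for larger fields. First we show that if every edge either forwards one
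input or combines all its inputs at random, then coding succeeds with high
probability over every field of size well above $(q\log q)^h$. The constants
depend on $h$, but not on the size of the network or the number of sinks. Second
we show that the exponent $h$ is optimal. For fixed $h\geq2$ and large $q$ there
are networks, solvable by routing, on which random coding almost always succeeds
over $\F_q$ and almost always fails over every larger field of size up to a
constant times $q^h$. If the rate is unrestricted, the success probability can
approximate any function of the field size between $q$ and $2^{q-1}$. Finally,
if fixed and random coefficients may be mixed on an edge, it can approximate any
$[0,1]$-valued function with limit one, already for one sink and rate one.
\end{abstract}

\section{Introduction}\label{secintro}

Coding at intermediate nodes achieves the multicast capacity of a network
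\cite{ahlswede}, and linear codes over a finite field $\F_q$ are enough for this
\cite{li,koetter}. Ho et al.~\cite{ho} showed that the nodes may choose their
coefficients independently at random. We write $P(q)$ for the probability that
all sinks can then decode. The field is the main parameter left to the designer,
so one would like to know how $P(q)$ depends on $q$. Throughout the paper the
networks are acyclic, error-free and delay-free.

Much work has gone into lower bounds on $P(q)$. The bound of \cite{ho} uses the
number of sinks and the number of edges with random coefficients. Geil,
Matsumoto and Thomsen \cite{gmt} sharpened it by means of the footprint bound,
and they remarked that the true value appears very hard to compute. Further
bounds are given in \cite{balli,guang}. These bounds grow with $q$, which
suggests that a field that works can safely be replaced by a larger one.

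For the mere existence of a linear solution such a replacement is known to be
unsafe. Sun et al.~\cite{sun} found, among other examples, a network that is
solvable over $\F_7$ but not over $\F_8$; see also \cite{sunbase}. Such examples
give $P(q)>0=P(r)$ for some $r>q$. They do not show that $P(q)$ can be large.
Moreover, that obstruction cannot occur if $\F_r$ contains $\F_q$, or if the
network can be solved by routing.

In this paper we determine, for each fixed rate and up to logarithmic factors,
how much larger the second field must be before the replacement is safe. We call
a coding scheme \emph{plain} if every edge either forwards one fixed input or
carries a uniformly random combination of all its inputs. This is the usual
decentralized form of random coding, and it is the one used in the examples of
\cite{gmt}. For a plain scheme of rate $h$ with $P(q)>0$ we prove that
\begin{equation}\label{eqmain}
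  1-P(r)\leq\frac{1}{r-1}\left(9hq\log_2\frac{2q^h}{P(q)}\right)^{h}
\end{equation}
for every prime power $r$ (Theorem~\ref{thetransfer}). The number of edges, the
number of sinks and the characteristics of the fields do not appear. In the other
direction, for fixed $h\geq2$ and $\varepsilon>0$ and for large $q$, we construct
networks with $P(q)\geq1-\varepsilon$ and $P(r)\leq\varepsilon$ for all
$q<r\leq cq^h$, where $c=c(h,\varepsilon)>0$ (Theorem~\ref{thefixed}). In these
networks all coefficients are random and a routing solution exists. When the
rate may grow, the region of failure can be exponentially long, and the values
of $P$ in it can be prescribed (Theorem~\ref{thewindow}). For schemes that are
not plain there is no analogue of~\eqref{eqmain} (Theorem~\ref{thegeneral}).

We derive~\eqref{eqmain} from a two-sided estimate of $P(q)$ in terms of one
number, which measures how easily the network is disconnected by random edge
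deletions. Ho et al.~\cite{ho} already used edge deletions to bound $P(q)$ from
below. The new part of our estimate is the upper bound. Its proof uses spread
measures, a tool developed for sunflowers and thresholds \cite{alwz,fknp,park}.

\section{Preliminary}\label{secpre}

We use the model of \cite{ho,gmt}. Let $G=(V,E)$ be a directed acyclic graph,
possibly with parallel edges, and let $T\subseteq V$ be the set of sinks. A
message is a vector $x=(x_1,\ldots,x_h)\in\F_q^h$, and $h$ is called the rate.
Each symbol $x_i$ is generated at some source node. The \emph{inputs} of an edge
$j$ are the symbols generated at its tail and the edges entering its tail. The
edge carries
\begin{equation*}
  Y(j)=\sum_i a_{i,j}x_i+\sum_l f_{l,j}Y(l),
\end{equation*}
where the sums run over its inputs. Thus $Y(j)$ is the inner product of $x$ with
a vector in $\F_q^h$, the \emph{coding vector} of $j$.

A \emph{scheme} is a network in which some of the coefficients $a_{i,j},f_{l,j}$
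are fixed to $0$ or $1$. The others are chosen independently and uniformly from
the field. A scheme therefore makes sense over every finite field. An edge is a
\emph{coding edge} if the coefficients of all its inputs are random. It is a
\emph{forwarding edge} if one of them is fixed to $1$ and the others to $0$. The
scheme is \emph{plain} if every edge is of one of these two kinds, and
\emph{fully random} if every edge is a coding edge.

A choice of coefficients is \emph{successful} if at every sink the incoming
coding vectors span $\F_q^h$. Equivalently, there is no message $x\neq0$ for
which some sink receives only zeros. The success probability is denoted by
$P(q)$. The letters $q$ and $r$ always denote prime powers. By counting
hyperplanes, $n$ independent uniform vectors fail to span $\F_q^h$ with
probability at most
\begin{equation}\label{eqspan}
  q^{h-n}/(q-1).
\end{equation}

For a finite set $C$ let $\mu_p$ be the distribution of the random subset that
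contains each element independently with probability $p$. A family $\cF$ of
subsets of $C$ is \emph{increasing} if it is closed under taking supersets. In
that case $\mu_p(\cF)$ is nondecreasing in $p$. For $S\subseteq C$ we write
\begin{equation*}
  \cF/S=\{Z\subseteq C\mid Z\cup S\in\cF\}.
\end{equation*}

\section{Estimation of the Success Probability from the Topology}\label{secbound}

Consider a plain scheme and let $C$ be its set of coding edges. Given a nonempty
set $I\subseteq\{1,\ldots,h\}$ and a set $Z\subseteq C$, we declare symbols and
edges \emph{active} in topological order. The $i$-th symbol is active if
$i\in I$. A forwarding edge is active if the input it forwards is active. A
coding edge is active if it has an active input and does not belong to $Z$.
Define
\begin{equation*}
  \cF_I=\{Z\subseteq C\mid\text{some sink has no active incoming edge}\}.
\end{equation*}
This family is increasing, and $\cF_I\subseteq\cF_J$ whenever
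$\emptyset\neq J\subseteq I$. For a fully random scheme with one source node,
$\cF_I$ consists of the edge sets that separate the source from some sink. We put
\begin{equation*}
  \theta=\max_{I\neq\emptyset}\ \sup_{0<p\leq1}\frac{\mu_p(\cF_I)^{1/|I|}}{p}
  \in[0,\infty].
\end{equation*}
No field enters the definition of $\theta$.

\begin{lemma}\label{lemperc}
Consider a plain scheme, a set $S\subseteq C$ and a fixed message
$x\in\F_q^h$ with support $I\neq\emptyset$. Transmit $x$ with a random code, but
replace $Y(j)$ by $0$ for all $j\in S$. Then some sink receives only zeros with
probability $\mu_{1/q}(\cF_I/S)$.
\end{lemma}

\begin{proof}
We build a set $Z\subseteq C$ while revealing the coefficients in topological
order. If a coding edge $j\notin S$ has a nonzero input, then $Y(j)$ is uniform
on $\F_q$ given the past, and we put $j$ into $Z$ exactly when $Y(j)=0$. Any
other coding edge is put into $Z$ with probability $1/q$, using an independent
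coin. Then $Z$ has distribution $\mu_{1/q}$. By induction, the edges that carry
a nonzero symbol are exactly those that are active for $I$ and $Z\cup S$.
\end{proof}

For $h=1$ the lemma gives $P(q)=1-\mu_{1/q}(\cF_{\{1\}})$. Hence a larger field
never harms a plain scheme of rate one. For higher rates we need the following
fact about increasing families.

\begin{proposition}\label{procore}
Let $\cF$ be an increasing family of subsets of a finite set $C$, let $n\geq1$
be an integer, and let $p,\sigma\in(0,1]$. If
\begin{equation*}
  \mu_p(\cF)>(8np/\sigma)^n,
\end{equation*}
then there is a set $S\subseteq C$ with $|S|<n$ and $\mu_\sigma(\cF/S)\geq1/2$.
\end{proposition}

\begin{proof}
See the appendix.
\end{proof}

The proposition is related to the theorems of Friedgut and Bourgain
\cite{friedgut} and of Keevash et al.~\cite{kllm}, by which a slowly growing
measure is explained by a small set of coordinates. Two features matter for us.
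Nothing is assumed about the sizes of the minimal members of $\cF$, and $S$ has
strictly fewer than $n$ elements.

\begin{theorem}\label{thetwo}
For every plain scheme of rate $h$ and every prime power $q$,
\begin{equation}\label{eqtwo}
  1-\frac{(1+\theta)^h}{q-1}\ \leq\ P(q)\ \leq\ 2q^h\,2^{-\theta/(8hq)}.
\end{equation}
In particular $P(q)=0$ if $\theta=\infty$.
\end{theorem}

\begin{proof}
If the code fails, then there are at least $q-1$ nonzero messages for which some
sink receives only zeros. Lemma~\ref{lemperc} with $S=\emptyset$ therefore gives
\begin{equation*}
  (q-1)(1-P(q))\leq\sum_{I\neq\emptyset}(q-1)^{|I|}\mu_{1/q}(\cF_I)
  \leq\sum_{I\neq\emptyset}\theta^{|I|}\leq(1+\theta)^h.
\end{equation*}
This is the lower bound.

For the upper bound we show that $P(q)\leq q^h2^{-k}$ for every integer
$k\geq1$ with $8hkq<\theta$. Put $\sigma=1/(kq)$. By the definition of $\theta$
there are $I$ and $p$ such that
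\begin{equation*}
  \mu_p(\cF_I)>(8hp/\sigma)^{|I|}\geq(8|I|p/\sigma)^{|I|}.
\end{equation*}
Proposition~\ref{procore} gives a set $S\subseteq C$ with $|S|<|I|$ and
$\mu_\sigma(\cF_I/S)\geq1/2$. The union of $k$ independent sets with distribution
$\mu_\sigma$ has distribution $\mu_{\sigma'}$ with $\sigma'\leq1/q$. Hence
\begin{equation}\label{eqsprinkle}
  \mu_{1/q}(\cF_I/S)\geq1-2^{-k}.
\end{equation}

Say that a message \emph{survives} if every sink receives a nonzero symbol when
the symbols on $S$ are replaced by $0$. A fixed nonzero message with support
$J\subseteq I$ survives with probability at most $2^{-k}$. This follows from
Lemma~\ref{lemperc}, from~\eqref{eqsprinkle} and from $\cF_I\subseteq\cF_J$.

Now consider a successful code. As $|S|<|I|$, the linear equations $Y(j)=0$,
$j\in S$, have a solution $x\neq0$ with support in $I$. For this message,
replacing the symbols on $S$ by $0$ changes nothing, so $x$ survives. A union
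bound over the fewer than $q^h$ candidates for $x$ gives $P(q)\leq q^h2^{-k}$.

If $\theta\leq8hq$, the upper bound in~\eqref{eqtwo} is trivial. If
$8hq<\theta<\infty$, the largest admissible $k$ satisfies
$k\geq\theta/(8hq)-1$, and the bound follows. If $\theta=\infty$, we let
$k\to\infty$.
\end{proof}

Since $\theta$ is the same for all fields, we can now compare any two of them.

\begin{theorem}\label{thetransfer}
Consider a plain scheme of rate $h$ with $P(q)>0$. For every prime power $r$,
\begin{equation*}
  1-P(r)\leq\frac{1}{r-1}\left(9hq\log_2\frac{2q^h}{P(q)}\right)^{h}.
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound in~\eqref{eqtwo} gives $\theta\leq8hq\log_2(2q^h/P(q))$, and so
$1+\theta\leq9hq\log_2(2q^h/P(q))$. Insert this in the lower bound
in~\eqref{eqtwo}, applied to $\F_r$.
\end{proof}

\begin{remark}
Consider a fully random scheme with one source node, and suppose that $N$
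different sets of $h$ edges each separate the source from some sink. Letting
$p\to0$ shows that $\theta\geq N^{1/h}$. Thus, at fixed rate, $P(q)\geq1/2$
requires $q\log q=\Omega(N^{1/h})$ on every such network.
\end{remark}

\section{Construction of Networks on Which Larger Fields Fail}\label{seccons}

The bounds in~\eqref{eqtwo} leave open what happens for field sizes roughly
between $\theta$ and $\theta^h$. We shall see that coding can succeed at the
lower end of this range and fail further up. The reason is that a long path is
more likely to contain a zero coefficient over a small field. Many long paths in
parallel therefore act as a switch that conducts only over large fields, as in
the series-parallel amplification of Moore and Shannon \cite{moore}. While our
switches are off, the sinks depend on a few common random choices and tend to
succeed together. When the switches are on, this dependence is lost.

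Let $h,m\geq1$ and $D\geq0$ be integers, and let $b,L,R$ be large integers. A
\emph{bundle} consists of $b$ parallel edges. The network $G(h,m,D)$ has one
source node $s$, which generates all $h$ symbols, and the following parts.
\begin{enumerate}
\item For $1\leq i\leq h$ there is a node $u_{i,0}$, and for $1\leq l\leq D$
  there is a node $d_l$. Each of these has a single incoming edge, which comes
  from $s$.
\item For $1\leq i\leq h$ and $1\leq j\leq m$ there are nodes $w_{i,j}$ and
  $u_{i,j}$. A bundle leads from $u_{i,0}$ to $w_{i,j}$, and a single edge leads
  from $w_{i,j}$ to $u_{i,j}$. In addition $R$ paths, each with $L+1$ edges and
  with new inner nodes, lead from $s$ to $w_{i,j}$.
\item For each $(j_1,\ldots,j_h)\in\{0,\ldots,m\}^h$ there is a sink. It receives
  a bundle from each of $u_{1,j_1},\ldots,u_{h,j_h}$ and from each $d_l$.
\end{enumerate}
Routing solves this network over every field, by sending $x_i$ through $u_{i,0}$
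to all $u_{i,j}$ and on to the sinks. We equip it with the fully random scheme.

We compare this scheme with two simple experiments. Each of them produces vectors
$v_{i,j}$ ($1\leq i\leq h$, $0\leq j\leq m$) and $z_1,\ldots,z_D$ in $\F_q^h$.
The experiment is successful if $v_{1,j_1},\ldots,v_{h,j_h},z_1,\ldots,z_D$ span
$\F_q^h$ for every choice of $j_1,\ldots,j_h$. In the first experiment all the
vectors are independent and uniform. In the second the $v_{i,0}$ and $z_l$ are
independent and uniform, and $v_{i,j}=c_{i,j}v_{i,0}$ for $j\geq1$, with
independent uniform scalars $c_{i,j}$. Denote the success probabilities by
$\Pon(q)$ and $\Poff(q)$ respectively.

\begin{lemma}\label{lemswitch}
Let $h,m,D$, an integer $n_0\geq2$ and $\zeta>0$ be given. Then $b,L,R$ can be
chosen such that
\begin{align*}
  |P(q)-\Poff(q)|&\leq\zeta\quad\text{for all }q<n_0,\\
  |P(q)-\Pon(q)|&\leq\zeta\quad\text{for all }q\geq n_0.
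\end{align*}
\end{lemma}

\begin{proof}
The tail of each bundle has just one incoming edge. The bundle passes on the span
of the coding vector of that edge unless all its $b$ coefficients are zero, which
has probability at most $2^{-b}$. Choose $b$ such that, with probability at least
$1-\zeta/2$, this happens to no bundle.

Call one of the long paths \emph{open} if the coefficients on its last $L$ edges
are nonzero. This has probability $(1-1/q)^L$. Open paths deliver independent
uniform vectors, and the other paths deliver $0$. Choose $\lambda$ with
\begin{equation*}
  1-\frac1{n_0-1}<\lambda<1-\frac1{n_0},
\end{equation*}
put $R=\lceil\lambda^{-L}\rceil$, and let $L\to\infty$. For $q<n_0$ the expected
number of open paths tends to $0$. For $q\geq n_0$ the number of open paths into
$w_{i,j}$ is binomial with mean at least $R(1-1/n_0)^L$, which tends to infinity.
By~\eqref{eqspan} we can therefore choose $L$ such that, for every $q$, the
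following holds with probability at least $1-\zeta/2$. If $q<n_0$, no path is
open. If $q\geq n_0$, the paths into each $w_{i,j}$ deliver a spanning set of
$\F_q^h$.

Fix coefficients on the bundles and paths with all these properties. Each
remaining edge carries, given the earlier edges, a uniform vector from the space
available at its tail. Let $v_{i,j}$ and $z_l$ be the vectors entering $u_{i,j}$
and $d_l$. They are distributed as in the second experiment if $q<n_0$, and as in
the first if $q\geq n_0$. The code is successful exactly when the experiment is.
\end{proof}

\begin{lemma}\label{lemexp}
Put
\begin{equation*}
  \Lambda(q)=\frac{q^h-1}{q-1}\,q^{-D}\big(1-(1-1/q)^{m+1}\big)^h,
\end{equation*}
and let $B$ be binomially distributed with parameters $h$ and $1-(1-1/q)^m$. Then
\begin{gather}
  \frac{\Lambda(q)}{1+\Lambda(q)}\leq1-\Pon(q)\leq\Lambda(q),\label{eqon}\\
  1-\Poff(q)\leq\E\min\Big\{1,\frac{q^{B-D}}{q-1}\Big\}.\label{eqoff}
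\end{gather}
\end{lemma}

\begin{proof}
In the first experiment let $X$ be the number of one-dimensional subspaces that
are orthogonal to all $z_l$ and, for each $i$, to at least one of
$v_{i,0},\ldots,v_{i,m}$. The experiment fails if and only if $X>0$, and
$\E X=\Lambda(q)$. The inner products of a uniform vector with two linearly
independent vectors are independent. So the events counted by $X$ are pairwise
independent, and $\E X^2\leq\Lambda(q)+\Lambda(q)^2$. Now~\eqref{eqon} follows
from $(\E X)^2/\E X^2\leq\Pr(X>0)\leq\E X$.

In the second experiment let $B$ be the number of $i$ for which some $c_{i,j}$ is
zero. For every choice of $j_1,\ldots,j_h$ the span contains all $z_l$, and it
contains $v_{i,0}$ for the other $h-B$ values of $i$. Given the scalars, these
are $h-B+D$ independent uniform vectors. Thus~\eqref{eqoff} follows
from~\eqref{eqspan}.
\end{proof}

\begin{theorem}\label{thefixed}
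Let $h\geq2$, $0<\varepsilon<1$ and $q\geq4h/\varepsilon$. There is a fully
random scheme of rate $h$, on a network with one source node that is solvable by
routing, such that $P(q)\geq1-\varepsilon$ and
\begin{equation*}
  P(r)\leq\varepsilon\quad\text{for all prime powers $r$ with}\quad
  q<r\leq\frac{\varepsilon}{2}\Big(\frac{\varepsilon q}{8h}\Big)^h.
\end{equation*}
\end{theorem}

\begin{proof}
Take $G(h,m,0)$ with $m=\lfloor\varepsilon q/(4h)\rfloor$, and apply
Lemma~\ref{lemswitch} with $n_0=q+1$ and $\zeta=\varepsilon/2$.
By~\eqref{eqoff},
\begin{equation}\label{eqoffzero}
  1-\Poff(q)\leq\Pr(B>0)+\frac1{q-1}\leq\frac{hm}{q}+\frac1{q-1},
\end{equation}
which is at most $\varepsilon/4+\varepsilon/(2h)\leq\varepsilon/2$. For $r>q$ we
have $m+1\leq r$, and so
\begin{equation*}
  1-(1-1/r)^{m+1}\geq\frac{m+1}{2r}\geq\frac{\varepsilon q}{8hr}.
\end{equation*}
Hence $\Lambda(r)\geq(\varepsilon q/(8h))^h/r\geq2/\varepsilon$ in the stated
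range, and~\eqref{eqon} gives $\Pon(r)\leq\varepsilon/2$.
\end{proof}

\begin{corollary}\label{corsharp}
Fix $h\geq2$ and $0<\varepsilon<1/2$. For large $q$ there is a largest prime
power $r=r(q)$ such that some plain scheme of rate $h$ has
$P(q)\geq1-\varepsilon$ and $P(r)\leq\varepsilon$. It satisfies
\begin{equation*}
  c_1q^h\leq r(q)\leq c_2(q\log q)^h
\end{equation*}
with positive constants that depend only on $h$ and $\varepsilon$. The same holds
if only fully random schemes are admitted.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thetransfer}. For the lower bound use the largest
power of two in the range of Theorem~\ref{thefixed}.
\end{proof}

We next let the rate grow. The nodes $d_l$ then allow us to confine the failure
to a single field.

\begin{theorem}\label{thewindow}
Let $M\geq2$ be an integer and let $\varepsilon>0$. Let $\varphi$ map the prime
powers $q\geq M$ to $[0,1]$, with $\varphi(q)=1$ for $q>2^{M-1}$. For every
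sufficiently large $h$ there is a fully random scheme of rate $h$, on a network
with one source node that is solvable by routing, such that
\begin{equation*}
  |P(q)-\varphi(q)|\leq\varepsilon\quad\text{for all }q\geq M.
\end{equation*}
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$ and put $\delta=\varepsilon/4$. Let $Q$ be the set of
prime powers in $[M,2^{M-1}]$, and fix $q_0\in Q$. For $m=1$ we have
\begin{equation*}
  \Lambda(q)=\frac{1-q^{-h}}{q-1}\,q^{\gamma(q)h-D},
  \qquad\text{where}\quad\gamma(y)=\frac{\ln(2-1/y)}{\ln y}.
\end{equation*}
The function $t\mapsto\ln(2-e^{-t})$ is strictly concave and vanishes at $0$.
Therefore $\gamma$ is strictly decreasing for $y>1$. Also $\gamma(q_0)>1/M$,
because Bernoulli's inequality gives
\begin{equation*}
  (2-1/q_0)^M>2^M\big(1-M/(2q_0)\big)\geq2^{M-1}\geq q_0.
\end{equation*}

Let $D$ be the least integer with $\Lambda(q_0)\leq\delta$. As $h\to\infty$ we
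have $D=\gamma(q_0)h+O(1)$. Since $\Lambda(q_0)>\delta/q_0$, it follows
from~\eqref{eqon} that
\begin{equation*}
  \delta/(2q_0)\leq1-\Pon(q_0)\leq\delta.
\end{equation*}
For $q>q_0$ and large $h$ we have $\Lambda(q)\leq2^{\gamma(q_0+1)h-D}$. Hence
$\Pon(q)\to1$ uniformly in $q>q_0$. For $M\leq q<q_0$ the quotient $B/h$ tends in
probability to $1/q<\gamma(q_0)$, so $\Poff(q)\to1$ by~\eqref{eqoff}.

Now apply Lemma~\ref{lemswitch} with $n_0=q_0$. For every $\xi>0$ and all large
$h$ we obtain a network whose failure probability $f$ over $\F_{q_0}$ lies in
$[\delta/(3q_0),2\delta]$, and whose failure probability is at most $\xi$ over
every other field of size at least $M$.

Let $k(q_0)$ be the least positive integer $k$ with
$(1-f)^k\leq\varphi(q_0)+\delta$. Consecutive powers of $1-f$ differ by at most
$2\delta$, so
\begin{equation*}
  |(1-f)^{k(q_0)}-\varphi(q_0)|\leq2\delta.
\end{equation*}
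Moreover $k(q_0)\leq\lceil3q_0\delta^{-1}\ln(1/\delta)\rceil$. Thus
$\sum_{q_0\in Q}k(q_0)$ is at most a number $K$ that depends only on $M$ and
$\delta$, and we may take $\xi=\delta/K$.

For each $q_0\in Q$ take $k(q_0)$ copies of the corresponding network, all with
the same $h$, and identify all the source nodes. The copies have independent
coefficients, so their success probabilities multiply. The product differs from
$\varphi(q)$ by at most $2\delta+K\xi\leq\varepsilon$ for every $q\geq M$.
\end{proof}

\begin{remark}
At fixed rate Corollary~\ref{corsharp} leaves a gap of $(\log q)^h$. Two further
questions about plain schemes are not settled here. We do not know whether the
size of a safe field can be bounded in terms of $q$ alone, independently of $h$.
By Theorem~\ref{thewindow} such a bound would be at least $2^{q-1}$. Nor do we
know whether $P$ is always nondecreasing when there is only one sink.
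\end{remark}

\section{The Bound by Ho et al.\ and General Schemes}\label{secho}

The bounds of \cite{ho,gmt} also cover schemes in which one edge has both fixed
and random coefficients. Let $\eta$ be the number of edges with a random
coefficient. By \cite[Th.~2]{ho}, if $q>|T|$ and a solution over $\F_q$ with the
fixed coefficients exists, then $P(q)\geq(1-|T|/q)^\eta$. So a scheme with
$P(q)>0$ for all $q$ satisfies $P(q)\to1$. We show that, up to uniform
approximation, this is the only restriction on $P$. In particular
Theorem~\ref{thetransfer} is false without the assumption that the scheme is
plain.

\begin{theorem}\label{thegeneral}
Let $\varphi$ map the prime powers to $[0,1]$, with $\varphi(q)\to1$ as
$q\to\infty$, and let $\varepsilon>0$. There is a scheme, in general not plain,
with one source node, one sink and rate one such that $P(q)>0$ and
$|P(q)-\varphi(q)|\leq\varepsilon$ for all $q$.
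\end{theorem}

\begin{proof}
A \emph{piece} is an acyclic network, with some coefficients fixed, that has an
entry node and an exit node and in which all edges leaving the entry are coding
edges. If the entry has a nonzero input, then these edges carry independent
uniform symbols, whatever the inputs are. The probability $g(q)$ that the exit
then receives a nonzero symbol is the \emph{value} of the piece.

A single edge has value $1-1/q$. Two pieces with values $g_1,g_2$ give the value
$g_1g_2$ in series and $1-(1-g_1)(1-g_2)$ in parallel. For $0<\lambda<1$ we can
therefore turn the value $g$ into
\begin{equation}\label{eqamp}
  1-(1-g^L)^{\lceil\lambda^{-L}\rceil}.
\end{equation}
Let $\alpha<\lambda<\beta$. As $L\to\infty$, the expression~\eqref{eqamp} tends
to $0$ uniformly where $g\leq\alpha$, and to $1$ uniformly where $g\geq\beta$.

Fix a prime power $q_0$. Applying~\eqref{eqamp} to a single edge gives a
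\emph{switch}, whose value $g_0(q)$ is as close as we wish to $0$ for $q<q_0$ and
to $1$ for $q\geq q_0$. Choose $K$ with $(1-1/q_0)^{K+1}<1/2$, and form the
following piece. A coding edge leads from the entry to a node $u_0$. For
$i=1,\ldots,K$, a forwarding edge and a copy of the switch both lead from
$u_{i-1}$ to a node $w_i$, and one edge leads from $w_i$ to a node $u_i$. On this
last edge the coefficient of the forwarding edge is fixed to $1$, and the other
coefficients are random. The exit is $u_K$.

Suppose that $u_{i-1}$ receives a nonzero symbol. If the switch delivers only
zeros, then $u_i$ receives the same symbol. Otherwise $u_i$ receives a uniform
symbol. Hence the piece has value
\begin{equation*}
  g_1(q)=(1-1/q)\big(1-g_0(q)/q\big)^K.
\end{equation*}
This is uniformly close to $1-1/q\geq1/2$ for $q<q_0$, and to $(1-1/q)^{K+1}$ for
$q\geq q_0$. For a sufficiently accurate switch we get
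$g_1(q_0)<\inf_{q\neq q_0}g_1(q)$. Another application of~\eqref{eqamp} gives a
piece whose value is as close as we wish to $0$ at $q_0$ and, uniformly, to $1$
at all other prime powers.

The numbers $(1-q_0^{-j})^k$ with $j,k\geq1$ are dense in $[0,1]$, and each of
them is the value at $q_0$ of a series-parallel piece. Put a suitable such piece
in parallel with the one just constructed. The result has value close to
$\varphi(q_0)$ at $q_0$ and uniformly close to $1$ elsewhere.

Finally choose a nonempty finite set $Q$ of prime powers outside which
$\varphi\geq1-\varepsilon/2$. Build the above piece for each $q_0\in Q$, with
error at most $\varepsilon/(2|Q|)$, and put these pieces in series. Make the
entry the source and the exit the sink. Then $|P-\varphi|\leq\varepsilon$. All
values in the construction are positive, so $P(q)>0$ for every $q$.
\end{proof}

\section{Examples}\label{secex}

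The networks below are very large, and we have made no attempt to reduce their
size.

\begin{example}\label{exone}
Consider $G(8,80,0)$, which has rate $8$ and $81^8$ sinks. Apply
Lemma~\ref{lemswitch} with $n_0=2^{16}+1$ and $\zeta=10^{-6}$. For $q\geq2^{32}$
the number $\Lambda(q)$ is very close to $81^8/q$. The estimates~\eqref{eqon}
and~\eqref{eqoffzero} give Table~\ref{tabone}. Passing from 16-bit symbols to the
extension field with 32-bit symbols turns almost certain success into almost
certain failure.
\end{example}

\begin{table}[ht]
\centering
\caption{Bounds on the success probability in Example~\ref{exone}}
\label{tabone}
\begin{tabular}{rcccc}
\toprule
$q$ & $2^{16}$ & $2^{32}$ & $2^{48}$ & $2^{64}$\\
$P(q)$ & $\geq0.99$ & $\leq10^{-5}$ & $\leq0.14$ & $\geq0.999$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Take $M=256$ in Theorem~\ref{thewindow}. We obtain a network on which fully
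random coding succeeds with probability at least $0.999$ over $\F_{2^8}$, and
with probability at most $0.001$ over every larger field with at most $2^{255}$
elements. On another network it succeeds with probability at least $0.999$ over
all fields of characteristic two with between $2^8$ and $2^{255}$ elements, and
with probability at most $0.001$ over all other fields in that range.
\end{example}

\appendix

\section{Proof of Proposition~\ref{procore}}

We need a known bound on intersecting families, which goes back to the random
walk method of Frankl \cite{frankl}. For completeness we prove it by the
induction method of Talagrand \cite{talagrand}.

\begin{lemma}\label{lemint}
Let $\cA$ be a family of subsets of a finite set $U$ with $|A\cap A'|\geq n$ for
all $A,A'\in\cA$, and let $0<t\leq1/2$. Then $\mu_t(\cA)\leq(t/(1-t))^n$.
\end{lemma}

\begin{proof}
We may assume that $\cA$ is nonempty and increasing. Put
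$\lambda=((1-t)/t)^2$ and $d(Z,\cA)=\min_{A\in\cA}|Z\cap A|$. We claim that every
nonempty increasing family satisfies
\begin{equation}\label{eqtal}
  \mu_t(\cA)\,\E\lambda^{d(Z,\cA)}\leq1,
\end{equation}
where $Z$ has distribution $\mu_t$. This implies the lemma, because
$d(Z,\cA)\geq n$ for $Z\in\cA$ and hence $\mu_t(\cA)^2\lambda^n\leq1$.

The claim is clear for $U=\emptyset$. Otherwise fix $e\in U$. Let $\cA_0$ and
$\cA_1$ consist of the sets $A\subseteq U\setminus\{e\}$ with $A\in\cA$ and with
$A\cup\{e\}\in\cA$ respectively. Then $\cA_0\subseteq\cA_1\neq\emptyset$. Put
$u=\mu_t(\cA_0)/\mu_t(\cA_1)$ and $Z'=Z\setminus\{e\}$. If $e\notin Z$, then
$d(Z,\cA)\leq d(Z',\cA_1)$. If $e\in Z$, then $d(Z,\cA)\leq1+d(Z',\cA_1)$, and
also $d(Z,\cA)\leq d(Z',\cA_0)$ provided that $u>0$. By induction the left side
of~\eqref{eqtal} is at most
\begin{equation*}
  \big(t+(1-t)u\big)\big(1-t+t\min\{\lambda,1/u\}\big).
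\end{equation*}
This function of $u$ is increasing on $[0,1/\lambda]$ and convex on
$[1/\lambda,1]$. It equals $1$ at $u=1/\lambda$ and at $u=1$. So it is at most
$1$.
\end{proof}

In the proof below, the passage to a spread distribution and the use of small
fragments follow ideas from \cite{alwz,fknp,park}. Lemma~\ref{lemint} takes the
place of the bound on the sizes of the sets that is used in those papers.

\begin{proof}[Proof of Proposition~\ref{procore}]
Put $\kappa=8n/\sigma$ and $\tau=\sigma/2$, so that $\kappa\tau=4n$. The
assumption reads $\mu_p(\cF)>(\kappa p)^n$. In particular $\kappa p<1$ and
$p<1/8$.

\emph{Step 1: choice of $S$.} Choose $S\subseteq C$ to maximize
$(\kappa p)^{|S|}\mu_p(\cF/S)$, and put $\cG=\cF/S$. The maximum exceeds
$(\kappa p)^n$. Hence $|S|<n$ and $\mu_p(\cG)>(\kappa p)^n$. Let $\nu$ be $\mu_p$
conditioned on $\cG$. For every $J\subseteq C$, maximality gives
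\begin{equation}\label{eqspread}
  \nu(\{Z\mid J\subseteq Z\})
  =p^{|J|}\,\frac{\mu_p(\cF/(S\cup J))}{\mu_p(\cF/S)}
  \leq p^{|J|}(\kappa p)^{-|J\setminus S|}\leq\kappa^{-|J|}.
\end{equation}

\emph{Step 2: small fragments.} Consider pairs $(W,Z)$ of subsets of $C$ with
$Z\in\cG$. Call such a pair \emph{good} if there is an $A\subseteq Z$ with
$|A|<n$ and $W\cup A\in\cG$, and \emph{bad} otherwise.

Let $(W,Z)$ and $(W',Z')$ be bad pairs, possibly equal, with
$W\cup Z=W'\cup Z'$. The set $A=Z'\setminus W$ is contained in $Z\cap Z'$. Also
$W\cup A$ contains $Z'$ and so belongs to $\cG$. As $(W,Z)$ is bad, we get
$|Z\cap Z'|\geq|A|\geq n$. Thus, for each $U$, the sets $Z$ that occur in a bad
pair with union $U$ satisfy the assumption of Lemma~\ref{lemint}.

Let $W$ and $Z$ be independent with distributions $\mu_\tau$ and $\mu_p$. Given
$W\cup Z=U$, the set $Z$ has distribution $\mu_t$ on $U$, where
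$t=p/(p+\tau-p\tau)$. Here
\begin{equation*}
  \frac{t}{1-t}=\frac{p}{\tau(1-p)}\leq\frac27\,\kappa p<1.
\end{equation*}
By Lemma~\ref{lemint}, $(W,Z)$ is a bad pair with probability at most
$(2\kappa p/7)^n$. We now condition on $Z\in\cG$, an event of probability greater
than $(\kappa p)^n$. It follows that if $W$ and $Z$ are independent with
distributions $\mu_\tau$ and $\nu$, then $(W,Z)$ is good with probability at
least $5/7$.

\emph{Step 3: covering a fragment.} Fix $W$. Let $\cG_W$ be the family of those
$Z$ for which $(W,Z)$ is good, and for each of them choose a set $A_Z$ as in
Step~2. Let $W'$ have distribution $\mu_\tau$ and define
\begin{equation*}
  X=\sum_{Z\in\cG_W}\nu(Z)\,\tau^{-|A_Z|}\,\mathbf 1[A_Z\subseteq W'].
\end{equation*}
Then $\E X=\nu(\cG_W)$. Using $A_{Z'}\subseteq Z'$ and~\eqref{eqspread} we get
\begin{align*}
  \E X^2&=\sum_{Z,Z'\in\cG_W}\nu(Z)\nu(Z')\,\tau^{-|A_Z\cap A_{Z'}|}\\
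  &\leq\sum_{Z\in\cG_W}\nu(Z)\sum_{J\subseteq A_Z}(\kappa\tau)^{-|J|}
  \leq\nu(\cG_W)\Big(1+\frac1{4n}\Big)^{n}\leq e^{1/4}\nu(\cG_W).
\end{align*}
By the Cauchy--Schwarz inequality, $\Pr(X>0)\geq e^{-1/4}\nu(\cG_W)$. If $X>0$,
then $W\cup W'\in\cG$. Averaging over an independent $W$ with distribution
$\mu_\tau$, and using Step~2, we obtain
\begin{equation*}
  \Pr(W\cup W'\in\cG)\geq\frac57\,e^{-1/4}>\frac12.
\end{equation*}
The set $W\cup W'$ has distribution $\mu_{2\tau-\tau^2}$, and
$2\tau-\tau^2\leq\sigma$. As $\cG$ is increasing, $\mu_\sigma(\cF/S)\geq1/2$.
\end{proof}

\end{document}
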